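\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\chat}{\hat{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Radd}{R^{add}}
\newcommand{\Row}{R^{ow}}
\newcommand{\head}[1]{\smallskip\noindent{\em\underline{#1}:}}

\begin{document}

\title{Secret communication with passive feedback\\ against a hopping limited-view adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passive feedback helps secret communication over an adversarial multi-path network because the sender can learn which links are jammed. We ask what remains of this benefit if the adversary can move. We work with long packets and with feedback after every packet. Suppose that in each slot the adversary picks afresh up to $z_r<C$ of $C$ unit-capacity links to read and up to $z_w<C$ to jam additively. We show that the secrecy capacity $R$ satisfies $1/R=1/(C-z_r)+1/(C-z_w)-1/C$, and we find the corresponding formula for overwrite jamming. For additive jamming we also determine the capacity for unequal links and arbitrary restrictions on the adversary's movement within epochs of $T$ slots, provided that he never reads all links or jams all links. Finally, for unit links and an additive adversary who moves once per epoch, we determine exactly when some finite $T$ restores the static capacity. In all other cases the loss is $\Theta(1/T)$.
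\end{abstract}

\section{Introduction}

Alice sends packets to Bob on $C$ frequencies, and after each packet she overhears what Bob received. An adversary, Calvin, listens to and jams $z_{rw}$ of the frequencies, only listens to $z_{ro}$ more, and only jams another $z_{wo}$. In total he reads $z_r=z_{rw}+z_{ro}$ frequencies and jams $z_w=z_{rw}+z_{wo}$. Zhang, Kadhe, Bakshi, Jaggi and Sprintson~\cite{ZKBJS} model the frequencies as parallel links. They find that the capacity for reliable and secret communication is $C-\max\{z_r,z_w\}$ under additive jamming and $C-z_{rw}-z_{ro}-z_{wo}$ under overwrite jamming. Without feedback it is at most $(C-z_r-z_w)^+$.

Their schemes rely on Calvin staying where he is. The first corruption of a link costs Alice one round, and she then withdraws her data from that link for good. A radio, however, can be retuned, and a jammer who keeps moving can spoil every round. This leads to our question: ``\emph{At what rate can Alice communicate reliably and secretly if Calvin may retune, and how does the rate depend on how often he does so?}''

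The answer generally lies between the two known rates. Take two links, with Calvin reading and jamming one of them. The capacity is $0$ without feedback, and it is $1$ with feedback against a static Calvin. We show that it is $2/3$ if he retunes before every packet, and $1-1/(3T)$ if he retunes every $T$ packets.

\subsection*{Related work}

\textbf{Moving adversaries:} In perfectly secure message transmission, where Bob may talk back, mobility of a threshold adversary affects neither feasibility nor the order of the optimal communication cost~\cite{Patra}. Ahmadi and Safavi-Naini~\cite{Ahmadi} study a passive eavesdropper who switches paths at fixed intervals. The adversarial wiretap channel~\cite{Wang} lets the adversary choose freely which positions to read and to corrupt, but has no feedback. Fixed and moving jammers are compared in~\cite{Cotardo}, without secrecy or feedback.

\textbf{Wiretap channels with feedback:} Ahlswede and Cai~\cite{AC} extract a key from output feedback and obtain the capacity of degraded memoryless channels. General memoryless channels are treated through bounds; see~\cite{Bassi}. Dai~\cite{Dai} uses feedback both for keys and for helper information sent to the decoder. The channel law is fixed in these works.

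The closest work is that of Czap, Prabhakaran, Fragouli and Diggavi~\cite{Czap1}. They consider independent erasures, with probability $\delta$ at Bob and $\delta_E$ at a passive eavesdropper, and public acknowledgments. Their secret-message capacity can be rewritten as
\begin{equation}\label{eq:czap}
\left(\frac1{1-\delta}+\frac1{\delta_E(1-\delta)}-\frac1{1-\delta\delta_E}\right)^{-1}.
\end{equation}
In~\cite{Czap2} they give a linear program for independent parallel erasure links of which one is tapped. We take two ideas from them: the key need only cover the ciphertext that is overheard, and a converse can balance key generated against key consumed. Our closed forms have the shape of~\eqref{eq:czap}. In our setting, however, there are no channel statistics. Calvin chooses adaptively what to read and what to destroy, he can aim at retransmissions, and Bob is not told which packets are corrupted.

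\subsection*{Our contributions}

Theorems~\ref{thm:add} and~\ref{thm:ow} give the capacity of unit links under additive and overwrite jamming when Calvin moves in every slot. Theorem~\ref{thm:general} is our most general result. It gives the additive capacity for unequal links and any family of read/jam patterns over an epoch, provided that each slot has an unread link and an unjammed link. Theorem~\ref{thm:dwell} applies it to unit links and decides for which parameters slow movement is harmless. To our knowledge these capacities were not known.

Section~\ref{sec:ideas} explains the ideas, Section~\ref{sec:model} defines the model, and Section~\ref{sec:results} states the results. Complete proofs are in Appendices~\ref{app:lemmas}--\ref{app:ow}.

\section{Key ideas}\label{sec:ideas}

\subsection{Ideas for achievability}

\subsubsection{Keys from received symbols}
As in~\cite{ZKBJS}, random symbols give Alice and Bob common randomness even when they are jammed, since both know the outputs. A little of this randomness authenticates a final report that tells Bob which packets were altered. The cost of the report is negligible.

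\subsubsection{Sending Calvin his own noise}
Repeating a jammed ciphertext gives Calvin a second chance to read it. Under additive jamming Alice can send the \emph{noise} instead. She learns it from the feedback, and Calvin knows it already.

\begin{example}[Three slots, two secret symbols]\label{ex:three}
Let $C=2$, and let Calvin read one link and additively jam one link in each slot. In slot~1 Alice sends independent uniform symbols. The sum $K$ of the two outputs is hidden from Calvin. In slot~2 she sends $(M_1+K,M_2+K)$. Calvin sees one coordinate, which is uniform, and adds noise $E$ to one coordinate. In slot~3 she sends $(E,E)$. Once Bob knows which packets were altered, he recovers $E$ and then $(M_1,M_2)$. Repeating the jammed coordinate could instead have revealed $M_1-M_2$.
\end{example}

\subsubsection{Scheduling by deficits}
In general Alice divides each link among ciphertext, key and noise repair. The best division depends on Calvin's behavior, of which she sees only the jamming. She tracks a worst-case deficit for each of the three uses. In each epoch she plays the minimax division for the weights given by these deficits. This is an instance of Blackwell's approachability method~\cite{Blackwell}.

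\subsubsection{Spreading retransmissions}
Under overwrite jamming Calvin need not know the difference between input and output, so that difference cannot be sent in the clear. Alice repeats the lost symbols, but spreads them so that every link carries the same number of symbols that Calvin has not yet read. She can do this without knowing which symbols those are.

\subsection{Ideas for the converse}

The chain rule divides the capacity of each link in each slot into three parts: new information about the message, new randomness, and the rest. Under additive jamming, secrecy and reliability force these parts to obey the same two balances as ciphertext, key and repair do in our scheme. Thus every code defines a strategy in a finite allocation game. For overwrite jamming we use a uniformly hopping Calvin and Han's inequality.

\section{Problem Statement}\label{sec:model}

There are $C$ parallel links, indexed by $[C]=\{1,\dots,C\}$, and $n$ slots. In each slot link $i$ carries a packet of $u_i\ell$ bits, where $u_i$ is a positive integer. Let $\chat=\sum_iu_i$. We speak of \emph{unit links} if all $u_i=1$. A slot corresponds to a round in~\cite{ZKBJS}. The input and output of link $i$ in slot $t$ are $X_{it}$ and $Y_{it}$. We write $X_t=(X_{it})_i$ and $X^t=(X_1,\dots,X_t)$.

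\subsection{Encoder and decoder}

The message $M$ is uniform and has $nR\ell$ bits. Alice computes $X_t$ from $M$, private randomness and the passive feedback $Y^{t-1}$. Bob decodes from $Y^n$ and never transmits. They share no prior key.

\subsection{Adversary}

Calvin knows the code. At the start of slot $t$ he chooses a read set $Z_R^t$ and a write set $Z_W^t$, using his coins and his past observations. He sees the inputs on $Z_R^t$ and then chooses a packet $E_{it}$ for each $i\in Z_W^t$. On those links $Y_{it}=X_{it}\oplus E_{it}$ under \emph{additive} jamming and $Y_{it}=E_{it}$ under \emph{overwrite} jamming. On the other links $Y_{it}=X_{it}$. His view $V$ consists of his coins and observations. Alice learns the \emph{altered set}
\[
A_t=\{i:Y_{it}\ne X_{it}\}\subseteq Z_W^t.
\]

\subsubsection{Mobility}
Time is divided into epochs of $T$ slots, and $n$ is a multiple of $T$. A \emph{pattern} is a sequence $a=(Z_R^t,Z_W^t)_{t=1}^T$. A \emph{mobility structure} is a nonempty set $\cA$ of patterns that is closed under shrinking write sets. Calvin's choices in each epoch must form a pattern in $\cA$, and different epochs do not constrain each other. We call $\cA$ \emph{proper} if no read set and no write set in it equals $[C]$.

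Let $\vec z=(z_{rw},z_{ro},z_{wo})$ with $z_{rw}+z_{ro}+z_{wo}\le C$. The \emph{$\vec z$-adversary with dwell time $T$} has the following structure. In each epoch there are disjoint sets $Z_{RW},Z_{RO},Z_{WO}$, of sizes at most $z_{rw},z_{ro},z_{wo}$, such that
\[
Z_R^t=Z_{RW}\cup Z_{RO},\qquad Z_W^t\subseteq Z_{RW}\cup Z_{WO}
\]
throughout the epoch.

\subsubsection{Reliability and security}
A rate $R$ is achievable if, for every $\epsilon>0$, there are $n$, $\ell$ and a code of rate at least $R-\epsilon$ such that $\Pr[\hat M\ne M]\le\epsilon$ and $I(M;V)\le\epsilon$ for every strategy of Calvin. The capacity is the supremum of the achievable rates. Since $\ell$ may be large, this is a large alphabet regime, as in~\cite{ZKBJS}. Secrecy is \emph{perfect} if $I(M;V)=0$. Our converses hold even under the weaker requirement $I(M;V)\le\epsilon n\ell$.

\section{Main Results}\label{sec:results}

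Let $\Radd_T$ and $\Row_T$ be the capacities of unit links against the $\vec z$-adversary with dwell time $T$. Put
\[
d=C-z_{rw}-z_{ro}-z_{wo}.
\]
Table~\ref{tab} compares the static and hopping capacities.

\begin{table*}[t]
\centering
\caption{Secrecy capacity of unit links with passive feedback ($z_r,z_w<C$ for additive jamming, $d\ge1$ for overwrite jamming).}
\label{tab}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
Adversary & additive & overwrite\\ \hline
static~\cite{ZKBJS} & $C-\max\{z_r,z_w\}$ & $d$\\ \hline
moves in every slot (this paper) &
$\big(\frac1{C-z_w}+\frac1{C-z_r}-\frac1C\big)^{-1}$ &
$\big(\frac1{C-z_w}+\frac1{d}-\frac1{C-z_{wo}}\big)^{-1}$\\ \hline
\end{tabular}
\end{table*}

\subsection{An adversary who moves in every slot}

\begin{theorem}[Additive jamming, unit links]\label{thm:add}
If $z_r,z_w<C$, then
\[
\frac1{\Radd_1}=\frac1{C-z_w}+\frac1{C-z_r}-\frac1C .
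\]
\end{theorem}

\begin{theorem}[Overwrite jamming, unit links]\label{thm:ow}
If $d\ge1$, then
\[
\frac1{\Row_1}=\frac1{C-z_w}+\frac1d-\frac1{C-z_{wo}} .
\]
\end{theorem}

In each formula the first term is the time needed to deliver one packet, and the second is the time needed to generate one packet of key. Their sum is the cost of a one-time pad. The third term is saved because Calvin sees only part of the ciphertext.

Hopping lowers the additive capacity exactly when $z_r,z_w>0$, and the overwrite capacity exactly when $z_{rw}>0$. In both models more than half of the static capacity survives.

\subsection{Unequal link capacities and general mobility}

Let $\pi$ be a distribution on $\cA$. For a pattern drawn from $\pi$, define
\begin{align*}
r_{it}&=\Pr[i\in Z_R^t\mid Z_W^1,\dots,Z_W^{t-1}],\\
w_{it}&=\Pr[i\in Z_W^t\mid Z_W^1,\dots,Z_W^{t-1}].
\end{align*}
These are Alice's beliefs that link $i$ is about to be read or jammed. For $\alpha,\beta\ge0$ let
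\begin{gather*}
\phi_{it}=\max\{1-\alpha r_{it}-\beta w_{it},\ \alpha(1-r_{it}),\ \beta(1-w_{it})\},\\
\Phi(\pi,\alpha,\beta)=\frac1T\,\Ex_\pi\sum_{t=1}^T\sum_{i=1}^Cu_i\phi_{it}.
\end{gather*}

\begin{theorem}[Additive jamming, general case]\label{thm:general}
For all link capacities $u_i$ and every proper mobility structure $\cA$, the capacity under additive jamming is
\[
\Phi^*=\inf_{\pi}\ \inf_{\alpha,\beta\ge0}\Phi(\pi,\alpha,\beta).
\]
It is achievable with perfect secrecy.
\end{theorem}

Here $\alpha$ is the price of a key symbol and $\beta$ is the price of a repair symbol. The three terms of $\phi_{it}$ are the values of using the link for ciphertext, key and repair. If Calvin always reads the links that he jams, the two jamming models coincide, and the theorem covers overwrite jamming as well.

\begin{example}[Two unequal links]\label{ex:unequal}
For $C=2$, $\vec z=(1,0,0)$ and $T=1$, the capacity is $\min\{u_1,u_2,(u_1+u_2)/3\}$; see Appendix~\ref{app:eval}.
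\end{example}

\subsection{An adversary who moves slowly}

\begin{theorem}[Additive jamming, dwell time $T$]\label{thm:dwell}
Consider unit links with $z_r,z_w<C$, and put $R_\infty=C-\max\{z_r,z_w\}$. Then $\Radd_T\le R_\infty$, and the following hold.

(a) $\Radd_T=R_\infty$ if $z_w=0$; or if $\vec z=(0,C-1,1)$ and $T\ge2$; or if $z_w>z_r$ and
\[
T\ge1+\frac{z_r(C-z_w)}{C(z_w-z_r)}.
\]

(b) For all other $\vec z$, that is, when $1\le z_w\le z_r$ and $\vec z\ne(0,C-1,1)$, every $T\ge1$ satisfies
\[
\frac1{4C^3T}\le R_\infty-\Radd_T\le\frac{Cz_w}{(C-z_w)T}.
\]

(c) If $\vec z=(1,0,0)$, then
\[
\Radd_T=(C-1)\Big(1-\frac1{(C+1)T}\Big).
\]
\end{theorem}

When $z_w>z_r$, Alice has key to spare, and she spends it on protecting the first slot of each epoch. When $z_w\le z_r$ she has none, and Calvin hurts her by starting to jam at a random time. In the exceptional case $\vec z=(0,C-1,1)$, a single corruption tells her that the other links are the ones Calvin can read. She can then use them for repair at no cost.

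For overwrite jamming with write-only links, we leave open the cases of $T>1$ and of unequal links. Our scheme for Theorem~\ref{thm:ow} has vanishing leakage, and we do not know whether its rate is always achievable with perfect secrecy.

\appendices

\section{Auxiliary Lemmas}\label{app:lemmas}

In our schemes $q$ is a power of two and $\ell=b\log_2q$. A packet on link $i$ thus has $bu_i$ \emph{positions}, each holding a symbol of $\Fq$. Unused positions carry zeros. We write $h_2$ for the binary entropy function. The first lemma uses a standard one-time authentication tag~\cite{WC}.

\begin{lemma}[Authenticated report]\label{lem:report}
Suppose that every slot has an unjammed link. Suppose also that every slot has a link that is unread (additive jamming), or neither read nor jammed (overwrite jamming). Then Alice can convey any $s\in\Fq$ in four slots with error probability at most $C^2/q$. Calvin can simulate these slots from $s$ and his earlier view.
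\end{lemma}

\begin{proof}
In each of the first two slots Alice sends a fresh uniform symbol on every link. Let $\kappa_1,\kappa_2$ be the sums of the received symbols in these slots. Each sum has a term that is uniform and independent of the other terms, of the past and of Calvin's view. Hence $(\kappa_1,\kappa_2)$ is uniform given $s$ and that view.

Alice next sends $s$ on all links, and then $\tau=\kappa_1s+\kappa_2$ on all links. Bob outputs a symbol $s'$ received in the third slot for which $\kappa_1s'+\kappa_2$ equals a symbol $\tau'$ received in the fourth. The true $s$ passes this test. The at most $C^2$ received pairs $(s',\tau')$ are functions of $s$, $\tau$ and Calvin's earlier view, which are jointly independent of $\kappa_1$. A pair with $s'\ne s$ passes only if $\kappa_1(s'-s)=\tau'-\tau$, an event of probability $1/q$.

Alice uses only $s$, fresh randomness and the feedback from these slots, which gives the last claim.
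\end{proof}

\begin{definition}[Allocation game]
A \emph{policy} $x$ assigns to every $t\in[T]$, link $i$ and history $(Z_W^1,\dots,Z_W^{t-1})$ a nonnegative triple $(m_{it},k_{it},p_{it})$ with sum $u_i$. Along a pattern $a$, its \emph{message total}, \emph{key balance} and \emph{repair balance} are
\begin{align*}
\sM(x,a)&=\sum_t\sum_im_{it},\\
\sK(x,a)&=\sum_t\Big(\sum_{i\notin Z_R^t}k_{it}-\sum_{i\in Z_R^t}m_{it}\Big),\\
\sP(x,a)&=\sum_t\Big(\sum_{i\notin Z_W^t}p_{it}-\sum_{i\in Z_W^t}m_{it}\Big).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:game}
For all $\pi$ and all $\alpha,\beta\ge0$,
\[
\max_x\ \Ex_\pi[\sM+\alpha\sK+\beta\sP]=T\Phi(\pi,\alpha,\beta).
\]
In particular, if some policy has $\sM\ge T\rho$, $\sK\ge0$ and $\sP\ge0$ on every pattern of $\cA$, then $\Phi^*\ge\rho$.
\end{lemma}

\begin{proof}
Given the history, the expected coefficients of $m_{it}$, $k_{it}$ and $p_{it}$ are the three terms of $\phi_{it}$. Each triple can be optimized separately.
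\end{proof}

\begin{lemma}[Scheduling]\label{lem:schedule}
Policies for $N$ epochs can be chosen, each depending only on the write sets of earlier epochs, with the following property. For every sequence of patterns in $\cA$ and every interval of epochs, the sums of $\sM-T\Phi^*$, of $\sK$ and of $\sP$ over the interval are each at least $-T\chat\sqrt{3N}$.
\end{lemma}

\begin{proof}
Let $\sK^-(x,a)$ be the minimum of $\sK(x,a')$ over all $a'\in\cA$ with the same write sets as $a$. The vector
\[
g(x,a)=(\sM-T\Phi^*,\ \sK^-,\ \sP)
\]
depends on $a$ only through its write sets. Its entries lie in $[-T\chat,T\chat]$, since $0\le\Phi^*\le\chat$.

For every $D=(D_1,D_2,D_3)\ge0$ there is a policy $x(D)$ with $\langle D,g(x(D),a)\rangle\ge0$ for all $a\in\cA$. If $D_1=0$, take all $m_{it}=0$. Otherwise put $\alpha=D_2/D_1$ and $\beta=D_3/D_1$. The policies form a polytope on which $\sM,\sK,\sP$ are linear. The minimax theorem and Lemma~\ref{lem:game} therefore give a policy with $\sM+\alpha\sK+\beta\sP\ge T\Phi^*$ on every pattern. Since $\sM$ and $\sP$ depend only on the write sets, we may replace $\sK$ by $\sK^-$ in this inequality.

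Start with $D^{(0)}=0$. In epoch $j$ use $x(D^{(j-1)})$, let $g_j$ be the resulting vector, and set $D^{(j)}=(D^{(j-1)}-g_j)^+$ entrywise. Then
\[
\|D^{(j)}\|^2\le\|D^{(j-1)}-g_j\|^2\le\|D^{(j-1)}\|^2+3(T\chat)^2,
\]
so $\|D^{(j)}\|\le T\chat\sqrt{3N}$ for $j\le N$. Summing $g_j\ge D^{(j-1)}-D^{(j)}$ over the interval and using $\sK\ge\sK^-$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Achievability}

Assume $\Phi^*>0$. Fix a large $N$, and put $b=N$ and $\Lambda=\lceil T\chat(\sqrt{3N}+3)\rceil$. The number of slots will not depend on $q$, which we choose last.

Index the rows and columns of a matrix $G$ by all positions of the code. Let $G_{jh}$ be an indeterminate if $h$ lies in an earlier slot than $j$, and zero otherwise, with all indeterminates distinct. A square submatrix whose support contains a perfect matching has a nonzero determinant polynomial. The product of all these polynomials has degree independent of $q$. For large $q$ we can therefore give the indeterminates values in $\Fq$ that make all such submatrices nonsingular.

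\head{Encoding} Positions have three roles.
\begin{itemize}
\item A \emph{key} position $h$ carries a fresh uniform symbol. We denote its output by $Y_h$.
\item A \emph{cipher} position $j$ carries the next message symbol plus $\sum_hG_{jh}Y_h$, where $h$ runs over the key positions of earlier slots. The message is padded with zeros if it runs out. If the link is altered, the noise symbol at position $j$ joins a queue at the end of the slot.
\item The \emph{repair} positions of a slot carry distinct entries from the front of the queue, as far as these last. An entry leaves the queue when it is sent on an unaltered link.
\end{itemize}

\textbf{Stage 1} has $\Lambda+\chat$ slots, rounded up to a multiple of $T$. All its positions are key positions.

\textbf{Stage 2} has $N$ epochs. Alice follows Lemma~\ref{lem:schedule}, using the altered sets $A_t$ as write sets. This is legitimate because $\cA$ is closed under shrinking write sets. Link $i$ gets $\lfloor bm_{it}\rfloor$ cipher positions, $\lfloor bk_{it}\rfloor$ key positions and $\lfloor bp_{it}\rfloor$ repair positions.

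\textbf{Stage 3} has $\Lambda+2\chat$ slots. In each, Alice sends the first $b$ queue entries, or all of them if fewer remain, on every link.

\textbf{Stage 4} reports all the earlier sets $A_t$ by Lemma~\ref{lem:report}. For large $q$ they fit into one symbol. Idle slots complete the last epoch.

\head{Balances} An interval of slots in Stage~2 consists of whole epochs and at most two partial ones. A partial epoch lowers a balance by at most $bT\chat$ symbols. Rounding loses at most $C$ symbols per slot from each total, and hence at most $CNT\le bT\chat$ overall. By Lemma~\ref{lem:schedule}, the numbers of positions in every such interval satisfy
\begin{align}
\#\text{unread key}-\#\text{read cipher}&\ge-b\Lambda,\label{eq:kb}\\
\#\text{unaltered repair}-\#\text{altered cipher}&\ge-b\Lambda,\label{eq:pb}
\end{align}
where a position counts as altered if its link is. Likewise there are always at least $b(NT\Phi^*-\Lambda)$ cipher positions. We take the integer part of this number as the message length. Since $n=NT+O(\sqrt N)$, the rate tends to $\Phi^*$.

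\head{Analysis for decoding} Consider the last slot of Stage~2 that begins with fewer than $b\chat$ queue entries. It exists because the queue starts empty, and it ends with fewer than $2b\chat$ entries. In the later slots of the stage all repair positions are filled. By~\eqref{eq:pb}, the stage ends with at most $b(2\chat+\Lambda)$ entries. Every slot has an unaltered link, so Stage~3 empties the queue.

From the report Bob reconstructs the role of every position and the movements of the queue. He reads off the noise on the cipher positions and removes it. He then subtracts $\sum_hG_{jh}Y_h$, which he knows. He errs only if the report fails, which has probability at most $C^2/q$.

\head{Analysis for secrecy} Calvin knows the sets $A_t$, since they are the supports of his noise. He can thus simulate Stage~4, and we may ignore it.

Suppose first that all his sets and noise packets are fixed in advance. Then the roles of the positions, the repair symbols and the inputs of Stage~3 are constants. The key outputs $Y_h$ are independent, uniform and independent of $M$.

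Stage~1 has at least $b(\Lambda+\chat)$ unread key positions, and a slot has at most $b\chat$ cipher positions. So by~\eqref{eq:kb}, for every $t$, the number of read cipher positions up to slot $t$ is at most the number of unread key positions before slot $t$. We can therefore match the read cipher positions, greedily in time order, to distinct unread key positions of earlier slots. The corresponding submatrix of $G$ is nonsingular. Hence the read cipher symbols are uniform given $M$ and the read key symbols. The law of Calvin's observations does not depend on $M$.

Now let Calvin be adaptive, and fix his coins. A sequence $v$ of observations determines a sequence of actions. By induction on the slot, the adaptive Calvin observes $v$ exactly when the Calvin who fixes those actions in advance observes $v$. The probability of this event does not depend on $M$. Secrecy is therefore perfect.

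\subsection{Converse}

Take a code of rate $R$ with error probability at most $\epsilon$ and leakage at most $\epsilon n\ell$ bits. Measure entropy in units of $\ell$ bits, and put $\Delta=\epsilon n(R+1)+h_2(\epsilon)$. By Fano's inequality and the leakage bound, every attack satisfies
\begin{equation}\label{eq:fano}
I(M;Y^n)\ge nR-\Delta,\qquad I(M;V)\le\Delta.
\end{equation}

Fix a pattern for each epoch. Let Calvin follow these patterns and add fresh uniform noise on his write sets. Put
\[
F_{it}=(X^{t-1},E^{t-1},X_{1t},\dots,X_{i-1,t}),
\]
and define
\begin{gather*}
m_{it}=I(M;X_{it}\mid F_{it}),\qquad k_{it}=H(X_{it}\mid F_{it},M),\\
p_{it}=u_i-m_{it}-k_{it}\ge0.
\end{gather*}
These numbers depend on the patterns only through the write sets before slot $t$, because the law of $(M,X^t,E^{t-1})$ does. They are unchanged if we condition on all of $E^n$, because $(E_t,\dots,E_n)$ is independent of $(M,X^t,E^{t-1})$. Let $\sM_n,\sK_n,\sP_n$ be the resulting message total and balances over all $n$ slots.

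\head{Message} By the chain rule, $\sM_n=I(M;X^n\mid E^n)$. Now $M$ is independent of $E^n$, and $Y^n$ is a function of $(X^n,E^n)$. Hence
\begin{equation}\label{eq:cm}
nR-\Delta\le\sM_n\le nR.
\end{equation}

\head{Key} Let $X_R$ denote all the packets that Calvin reads. He knows $E^n$, so
\begin{align*}
\sum_t\sum_{i\in Z_R^t}(m_{it}+k_{it})&\le H(X_R\mid E^n)\\
&\le H(X_R\mid E^n,M)+\Delta\\
&\le H(X^n\mid E^n,M)+\Delta.
\end{align*}
The last entropy equals $\sum_{t,i}k_{it}$. Thus $\sK_n\ge-\Delta$.

\head{Repair} Let $\bar X_t$ be the inputs outside $Z_W^t$. The jammed outputs of slot $t$ are independent of $(M,Y^{t-1},X_t)$. Hence
\begin{align*}
I(M;Y_t\mid Y^{t-1})&=I(M;\bar X_t\mid Y^{t-1})\\
&\le\sum_{i\notin Z_W^t}u_i-H(\bar X_t\mid M,X^{t-1},E^{t-1})\\
&\le\sum_{i\notin Z_W^t}(m_{it}+p_{it}).
\end{align*}
Summing over $t$ gives $nR-\Delta\le\sM_n+\sP_n$. By~\eqref{eq:cm}, $\sP_n\ge-\Delta$.

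\smallskip
For every sequence of patterns and all $\alpha,\beta\ge0$ we conclude that
\[
nR\le\sM_n+\alpha\sK_n+\beta\sP_n+(1+\alpha+\beta)\Delta.
\]
Average this over patterns drawn independently from $\pi$. Given the patterns of earlier epochs, the triples of the current epoch form a policy. By Lemma~\ref{lem:game}, each epoch contributes at most $T\Phi(\pi,\alpha,\beta)$ in expectation. So
\[
R\le\Phi(\pi,\alpha,\beta)+(1+\alpha+\beta)\Delta/n.
\]
Let $\epsilon\to0$ and then take the infimum. \qed

\section{Proofs for particular additive adversaries}\label{app:eval}

Each lower bound below exhibits a policy and uses Lemma~\ref{lem:game}. Each upper bound exhibits $\pi,\alpha,\beta$. Let $\pi_0$ choose $(Z_{RW},Z_{RO},Z_{WO})$ uniformly with sizes exactly $\vec z$, and jam all of $Z_{RW}\cup Z_{WO}$ in every slot.

\subsection{Proof of Theorem~\ref{thm:add}}

Let $\rho$ be the claimed capacity. On every link use
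\begin{equation}\label{eq:hop}
m=\frac\rho C,\qquad k=\frac{mz_r}{C-z_r},\qquad p=\frac{mz_w}{C-z_w}.
\end{equation}
The definition of $\rho$ gives $m+k+p=1$. On every pattern $\sM=\rho$ and $\sK,\sP\ge0$.

For the converse take $\pi_0$, $\alpha=\rho/(C-z_r)$ and $\beta=\rho/(C-z_w)$. Then $r_{i1}=z_r/C$ and $w_{i1}=z_w/C$, and the three terms of $\phi_{i1}$ are $1-k-p$, $m$ and $m$. Thus $\Phi=\rho$. \qed

\subsection{Proof for Example~\ref{ex:unequal}}

A point mass on one link, with $(\alpha,\beta)=(1,0)$, bounds the capacity by that of the other link. The choice $\pi_0$, $\alpha=\beta=2/3$ gives the bound $(u_1+u_2)/3$.

For achievability, leave capacity unused if necessary so that neither link exceeds twice the other. This does not change the claimed value. Take
\[
m_1=k_2=p_2=\frac{2u_2-u_1}3,\quad m_2=k_1=p_1=\frac{2u_1-u_2}3 .
\]
Both balances are nonnegative and $\sM=(u_1+u_2)/3$. \qed

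\subsection{Proof of Theorem~\ref{thm:dwell}}

Taking $\pi_0$ with $(\alpha,\beta)=(1,0)$ and with $(\alpha,\beta)=(0,1)$ gives $\Radd_T\le R_\infty$.

Call a link \emph{exposed} if it has been jammed earlier in the epoch. Let $\rho,p\ge0$ satisfy $\rho+Cp\le C-z_w$. When $j$ links are exposed, the \emph{standard slot} $S(\rho,p)$ uses the exposed links entirely for key. Every other link gets ciphertext share $\rho/(C-j)$ and repair share $p$, with the remainder used for key. This is feasible since $j\le z_w$. Such a slot contributes
\begin{itemize}
\item exactly $\rho$ to $\sM$;
\item at least $C-\rho-Cp-z_r$ to $\sK$, since the contribution equals $\sum_ik_{it}-\sum_{i\in Z_R^t}(m_{it}+k_{it})$;
\item at least $(C-z_w)p$ to $\sP$, less $\rho/(C-j)\le1$ for each link jammed for the first time.
\end{itemize}

\head{Proof of (a)} If $z_w=0$, use $S(C-z_r,0)$ throughout.

If $z_w>z_r$, use $(m,k,p)=(1-z_w/C,\,0,\,z_w/C)$ on every link in slot~1, and $S(C-z_w,0)$ afterwards. Then $\sM=T(C-z_w)$. If $j$ links are jammed in slot~1, that slot contributes $z_w-j$ to $\sP$. This pays for all later first jams. Finally,
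\[
\sK\ge(T-1)(z_w-z_r)-z_r(C-z_w)/C\ge0 .
\]

If $\vec z=(0,C-1,1)$, use $(2/C,\,1-2/C,\,0)$ on every link in slot~1, and $S(1,0)$ in slots $2,\dots,T-1$. In slot $T$, if a link is exposed, use it for key and all other links for repair. Otherwise use all links for key. Then $\sM=T$. An exposed link is unread, so every slot has an unread link with $m_{it}+k_{it}=1$. Hence $\sM+\sK\ge T$, that is, $\sK\ge0$. A first jam before slot $T$ lowers $\sP$ by at most $1$, and slot $T$ then adds $C-1\ge1$. A first jam in slot $T$ costs nothing.

\head{Achievability for (b)} Put $p=z_w/((C-z_w)T)$ and $\rho=C-z_r-Cp$. If $\rho<0$ there is nothing to prove. Otherwise use $S(\rho,p)$ throughout, which is feasible as $z_r\ge z_w$. Then $\sK\ge0$ and $\sP\ge T(C-z_w)p-z_w=0$.

\head{Converse for (b)} Draw the three sets as in $\pi_0$. Choose a link $J$ uniformly from $Z_{RW}$, or from $Z_{WO}$ if $z_{rw}=0$. In each slot Calvin starts to jam $J$ with probability $\theta=1/(2CT)$, independently of the sets. Once he starts, he continues to the end of the epoch. He jams no other link. Put
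\[
\beta=1/C,\qquad\eta=\theta/C^2,\qquad\alpha=1-\eta .
\]

While $J$ is unexposed, $r_{it}=z_r/C$ and $w_{it}=\theta/C$. Hence
\begin{align*}
\sum_i\phi_{it}&=\max\{C-\alpha z_r-\beta\theta,\ \alpha(C-z_r),\ \beta(C-\theta)\}\\
&=\alpha(C-z_r),
\end{align*}
since the first two terms are equal and the third is at most $\alpha$.

Now let $J$ be exposed. If $z_{rw}\ge1$, then $\phi_{Jt}=0$ because $\alpha+\beta\ge1$. The other links have $r_{it}=(z_r-1)/(C-1)$ and $w_{it}=0$, and together they contribute $C-1-\alpha(z_r-1)$.

If $z_{rw}=0$, then $\phi_{Jt}=\alpha$, and the other links have $r_{it}=z_r/(C-1)$ and $w_{it}=0$. The exclusion of $(0,C-1,1)$ gives $z_r\le C-2$, so $C-1-\alpha z_r\ge1>\beta(C-1)$. These links therefore contribute $C-1-\alpha z_r$.

In both cases $\sum_i\phi_{it}=\alpha(C-z_r)+\eta(C-1)$. In any given slot $J$ is exposed with probability at most $\theta T$. Thus
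\[
\Phi\le C-z_r-\eta\big(C-z_r-(C-1)\theta T\big)\le R_\infty-\frac\eta2 ,
\]
and $\eta/2=1/(4C^3T)$.

\head{Proof of (c)} Use~\eqref{eq:hop} in slot~1 and $S(C-1,0)$ afterwards. Then $\sK\ge0$ and
\begin{equation}\label{eq:c}
\sM=\frac{C(C-1)}{C+1}+(T-1)(C-1).
\end{equation}
If Calvin jams in slot~1, then $\sP=0$. Otherwise slot~1 contributes $C/(C+1)$ to $\sP$, which exceeds the cost $(C-1)/C$ of a later first jam.

For the converse take $\pi_0$ and $\alpha=\beta=C/(C+1)$. In slot~1 every $\phi_{i1}$ equals $(C-1)/(C+1)$. In later slots the jammed link contributes $0$ and every other link contributes $1$. So $T\Phi$ equals the right side of~\eqref{eq:c}. \qed

\section{Proof of Theorem~\ref{thm:ow}}\label{app:ow}

Put $c=C-z_{wo}=z_r+d$. The claim is that
\[
\frac1{\Row_1}=\frac1{C-z_w}+\frac{z_r}{cd}.
\]

\subsection{Achievability}

Fix a large $N$, and put
\[
n_2=\Big\lceil\frac N{C-z_w}\Big\rceil,\quad b=C^{n_2-1},\quad L=b\Big(\Big\lceil\frac{z_rN}c\Big\rceil+C+1\Big).
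\]
The message has $bN$ symbols. Again $q$ is chosen last and is large.

\head{Encoding} There are four stages.

\textbf{Stage 1} has $\lceil L/(bd)\rceil$ slots in which Alice sends fresh uniform symbols. For each slot and each of the $b$ positions within a packet, Alice and Bob apply a $d\times C$ Vandermonde matrix to the $C$ received symbols. At least $d$ links are neither read nor jammed, and any $d$ columns of the matrix are independent. The result is therefore uniform given the past and Calvin's view. This yields a key $K\in\Fq^L$ that is uniform given $M$ and that view.

Alice forms the ciphertext $M+GK$, where $G$ is a $bN\times L$ Vandermonde matrix. Given $M$ and Calvin's view of Stage~1, any $L$ or fewer ciphertext symbols are independent and uniform.

\textbf{Stage 2} has $n_2$ slots. There are $Cb$ \emph{lanes}, indexed by the sequences $\lambda\in[C]^{n_2}$. In slot $t$ of the stage, lane $\lambda$ occupies one position of link $\lambda_t$. Each link thus carries exactly $b$ lanes.

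A slot is \emph{active} if at least $Cb$ ciphertext symbols are undelivered at its start. In an active slot, Alice loads each empty lane with a new ciphertext symbol, in a fixed order, and transmits all lanes. The symbols on links outside $A_t$ are delivered, and their lanes become empty. The other lanes keep their symbols. In an inactive slot she sends zeros.

An active slot delivers at least $b(C-z_w)$ symbols. Hence fewer than $Cb$ symbols remain undelivered after the stage.

\textbf{Stage 3} has $C$ slots. Alice sends the remaining symbols, $b$ at a time, on all links.

\textbf{Stage 4} reports the sets $A_t$ of Stages~2 and~3 by Lemma~\ref{lem:report}.

\head{Analysis for decoding} From the report Bob reconstructs which symbol each lane carried and where it was delivered. He obtains the whole ciphertext and subtracts $GK$. The error probability is at most $C^2/q$. The number of slots is
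\[
N\Big(\frac1{C-z_w}+\frac{z_r}{cd}\Big)+O(C),
\]
which gives the claimed rate as $N\to\infty$.

\head{Counting what Calvin reads} Fix any sequence of read sets and altered sets. Call a lane \emph{clean} in an active slot if its symbol has not been read in an earlier slot. All lanes are clean in the first slot. Lane $\lambda$ is clean in an active slot $t+1$ exactly when $\lambda_t\notin A_t$, or when it was clean in slot $t$ and $\lambda_t\notin Z_R^t$. So cleanness in slot $t$ depends on $\lambda$ only through $\lambda_1,\dots,\lambda_{t-1}$. It follows that \emph{every link carries the same number $f_t$ of clean lanes}. Moreover $f_t\ge1$, since no altered set equals $[C]$.

In slot $t$ Calvin reads at most $z_rf_t$ symbols for the first time, while at least $df_t$ symbols are delivered without ever being read. If he reads $\nu$ distinct symbols in Stage~2, then $\nu\le z_r\sum_tf_t$ and $\nu+d\sum_tf_t\le bN$. Hence $\nu\le z_rbN/c$. These symbols and all those of Stage~3 together number fewer than $L$.

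\head{Analysis for secrecy} There is one further source of information. If Calvin overwrites an unread link with the very packet it carries, that link is absent from $A_t$, and he may notice this later.

Consider an ideal experiment in which, during active slots, Alice puts every overwritten unread link into $A_t$ regardless of its content. In this experiment we also give Calvin all the symbols of Stage~3. The sets $A_t$ of Stages~2 and~3 are then functions of his view, so he can simulate Stage~4. The index of each ciphertext symbol that he reads is also a function of his view up to that time. The count above applies unchanged, so he sees fewer than $L$ distinct symbols.

Consequently, conditioning on his view at any time in these stages fixes only his coins, his view of Stage~1, and the values of fewer than $L$ specified ciphertext symbols. Each other ciphertext symbol remains uniform, even given $M$. By induction, the ideal view $V'$ is independent of $M$.

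In an active slot, each unread link carries a clean lane, whose symbol is uniform given Calvin's view. He therefore guesses the packet on that link with probability at most $1/q$. Run the real and ideal experiments with the same randomness. They agree unless such a guess succeeds, which has probability at most $\gamma=Cn_2/q$. For $\gamma\le1/2$ we obtain
\[
I(M;V)\le I(M;V\mid V')\le h_2(\gamma)+\gamma\,bN\log_2q .
\]
This tends to zero as $q\to\infty$.

\subsection{Converse}

We adapt the key-balance argument of~\cite{Czap1}. In each slot Calvin draws a fresh uniform triple $S_t=(Z_{RW},Z_{RO},Z_{WO})$ with sizes exactly $\vec z$, and overwrites $Z_{RW}\cup Z_{WO}$ with zeros. Define three observations, each consisting of $S_t$ and some of the inputs of slot $t$:
\begin{itemize}
\item $B_t$ has the inputs on the $j_B=C-z_w$ unjammed links;
\item $O_t$ has the inputs on the $j_O=z_r$ read links;
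\item $U_t$ has the inputs on the $j_U=c$ links outside $Z_{WO}$.
\end{itemize}
Then $B^n$ determines $Y^n$, Calvin knows $O^n$, and $U_t$ determines both $B_t$ and $O_t$.

Measure entropy in units of $\ell$ bits. For $F\in\{B,O,U\}$ let
\[
h_F(j)=\sum_{t=1}^n\binom Cj^{-1}\sum_{|J|=j}H\big((X_{it})_{i\in J}\mid F^{t-1}\big),
\]
and let $h'_F(j)$ be the same sum with $M$ added to the conditioning. The triple $S_t$ is independent of $(M,X^t,S^{t-1})$, and each of the three link sets is uniform among the sets of its size. Therefore
\begin{align*}
I(M;F^n)&=h_F(j_F)-h'_F(j_F),\\
H(F^n\mid M)&=H(S^n)+h'_F(j_F).
\end{align*}
Han's inequality~\cite{Han} states that the average entropy of a $j$-subset of a family of random variables, divided by $j$, is nonincreasing in $j$. Thus $h_F(j)/j$ and $h'_F(j)/j$ are nonincreasing. Conditioning reduces entropy, so $h'_B\ge h'_U$ and $h_O\ge h_U$.

Put $Q=h'_U(c)$. From $H(O^n\mid M)\le H(U^n\mid M)$ we get $h'_O(z_r)\le Q$. Applying~\eqref{eq:fano} to $B^n$, $U^n$ and $O^n$ in turn gives
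\begin{align}
nR-\Delta&\le(C-z_w)(n-Q/c),\label{eq:o1}\\
nR-\Delta&\le h_U(c)-Q,\label{eq:o2}\\
\Delta&\ge(z_r/c)\,h_U(c)-Q.\label{eq:o3}
\end{align}
Inequalities~\eqref{eq:o2} and~\eqref{eq:o3} yield $dQ/c\ge z_rnR/c-2\Delta$. Substituting this into~\eqref{eq:o1},
\[
nR\Big(\frac1{C-z_w}+\frac{z_r}{cd}\Big)\le n+3\Delta .
\]
Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
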